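# Minimizing the Age of Information Over a Line of Erasure Channels With Costly Storage at the Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station receives update packets at random times and sends them to a user through $n$ relays, over independent erasure links with success probability $q$. Every node pays for the data it keeps from one slot to the next. Acknowledgements take $d$ slots, or never come ($d=\infty$). With free storage, the best average age is $(n+1)/q+O(1)$. We find the average total storage needed to come within $\Delta$ of this age, for $\sqrt n\ll\Delta\ll n$, long packets and free headers. To first order it is $\frac{n}{2\Delta}\min\{d+1/q,\log_b(n/\Delta)\}$ packets, where $b=1/(1-q)$. The converse allows arbitrary coding within and across packets. Without acknowledgements, policies that store only whole packets need $\frac{n}{2\Delta}\log_b n$. Thus, storing coded fragments helps even though a whole packet fits in every buffer and in every slot.

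## I. Introduction

We study a slotted system in which update packets reach a base station (BS) at random times and must cross a long line of erasure channels to get to a user. Freshness is measured by the age of information [2]. Work on age in multi-hop networks [3]–[6], and on the speed of information along erasure links [7], [8], lets the relays keep packets for free. Relay memory has been studied mainly as a limit on throughput and queueing delay [9]–[11]. There, the constraint is the size of a buffer, not how long it is occupied.

Banerjee, Ulukus and Ephremides [1] put a price on occupying a buffer. Their BS has one link, pays $c$ to keep a packet for the next slot, and must decide before the acknowledgement (ACK) returns. They show that a switching policy is optimal. We ask what the buffers should hold, and for how long, when many such links are placed in series. Since one successful slot delivers a whole packet, there seems to be no reason to store anything else. We show that this is right to first order when ACKs are fast, and wrong when they are absent.

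Let there be $n$ relays, and put $\mu=(n+1)/q$ and $b=1/(1-q)$. We assume that packets are long enough to be split and that headers are free. For $\sqrt n\ll\Delta\ll n$ and ACK delay $d$, we prove that the least average storage, summed over all nodes, that achieves age $\mu+\Delta$ is

$$(1+o(1))\,\frac{n}{2\Delta}\,\min\Big\{d+\frac1q,\ \log_b\frac n\Delta\Big\}.$$

With whole packets and no ACKs, the minimum is replaced by $\log_b n$. Two consequences follow for lines without ACKs:

- A bounded average amount of storage in the entire line keeps the age within any fixed factor above $\mu$. Whole packets need order $\log n$.
- For a fixed price $c$, the optimal age plus storage cost exceeds $\mu$ by $(1+o(1))\sqrt{cn\log_b n}$. Whole packets lose a factor $\sqrt2$ in this excess.

Our policy sends each update twice. An express copy moves at full speed but is dropped early, and a slow stream of coded fragments insures it between nearby checkpoints. Our converse cuts the information about each packet into thin slices, and shows that a relay which saves memory must delay some of them.

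Several ingredients are borrowed. Bounding age by the delivery rate is standard [12]. Repeating a packet about $\log_b n$ times per hop is analyzed for throughput in [10]. The recursion in Lemma 8 adapts the multi-level relaying of Ling and Scarlett [13], whose converse also tracks mutual information over nodes and slots.

## II. System Model and Problem Formulation

Node $0$ is the BS, nodes $1,\dots,n$ are relays, and node $n+1$ is the user. Link $k$ joins node $k$ to node $k+1$. It is on in slot $t$, written $\omega_k(t)=1$, with probability $0<q<1$. Otherwise it erases its input. In each slot $g\ge1$, a packet arrives at the BS with probability $0<p\le1$. Its payload $W_g$ is uniform on $\{0,1\}^\nu$. All of these variables are independent. We measure lengths and entropies in packets, i.e., in units of $\nu$ bits.

Node $k\le n$ carries a string $B_k(t)$ of length $M_k(t)\le1$ from slot $t-1$ into slot $t$, and pays $cM_k(t)$ for it. The buffers start empty. A relay transmits a function of $B_k(t)$, of length at most one. The BS may also use the packet that has just arrived. The string $B_k(t+1)$ is a function of $B_k(t)$ and of whatever reached node $k$ in slot $t$.

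We call the length $M_k(t)$, and the functions that produce $B_k(t)$ and the transmission in slot $t$, the *choices of node $k$ for slot $t$*. Let $\xi$ consist of the arrival times, the link states and an independent random seed. The choices depend on $\xi$ and not on the payloads. Time stamps, counters and other such control information are free. A policy with ACK delay $d\in\{1,2,\dots,\infty\}$ obeys two rules.

- **(P1)** The choices for slot $t$ do not depend on arrivals after slot $t$, or on link states from slot $t$ onwards.
- **(P2)** The choices of node $k$ for slot $t$ do not depend on $\omega_i(s)$ for $i\ge k$ and $s\ge t-d$.

The policies that we construct use only local information. A *whole-packet* policy stores and transmits only unaltered packets.

The setting of [1] corresponds to $n=0$, $d=1$ and whole packets, with the extra rule that a stored packet expires after one slot. Under that rule, a packet would cross the line with probability at most $2q^{n+1}$. We therefore let a node keep data longer by paying again.

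The user *knows* packet $g$ in slot $t$ if, given $\xi$, the payload $W_g$ is a function of the strings it received before slot $t$. The age is $v(t)=t-g$ for the newest known packet $g$, with $g=0$ if there is none. For a policy $\pi$, define

$$A(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,v(t),\qquad S(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{k=0}^n\mathbb E\,M_k(t).$$

With free storage, each node keeps its newest packet. The age then adds up over the hops [4], [5], and equals $\mu+1/p-1$. We consider the problems

$$S^*(n,d,\Delta)=\inf\{S(\pi):A(\pi)\le\mu+\Delta\},\qquad C^*(n,d,c)=\inf_\pi\{A(\pi)+cS(\pi)\}.$$

The infima also range over $\nu$, so our lower bounds hold for every packet length. We write $S_{\rm w}^*(n,\Delta)$ and $C_{\rm w}^*(n,c)$ for the same quantities over whole-packet policies with $d=\infty$.

## III. Algorithm and Analysis

The probabilities $p$ and $q$ are fixed and $n\to\infty$. In the lemmas, we assume that $\Delta/\sqrt n\to\infty$ and $\Delta=O(n)$. The delay $d$ may depend on $n$. A policy is *feasible* if $A(\pi)\le\mu+\Delta$. Geometric variables take values in $\{1,2,\dots\}$ and have mean $1/q$. We first prove the lower bounds.

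*Timely packets:* Packet $g$ is timely if the user knows it in some slot $t\le g+\mu+2\Delta$. Let $R(T)$ count the timely packets with $g\le T$, and let $r=\liminf_T\mathbb E R(T)/T$.

**Lemma 1.** *Every policy has $A(\pi)\ge\mu$. Every feasible policy has $r\ge(1-o(1))/(2\Delta)$.*

**Proof:** Extend the link states to all integer slots. Put $t_{n+1}=t$, and let $t_k$ be the last slot before $t_{k+1}$ in which link $k$ is on. Then $D(t)=t-t_0$ is a sum of $n+1$ independent geometric variables. It has mean $\mu$ and variance $\sigma^2=\Theta(n)$. Everything the user received before slot $t$ is a function of packets that arrived by slot $t_0$. Hence $v(t)\ge\min\{t,D(t)\}$, which gives $A(\pi)\ge\mu$.

Let $X=v(t)-\mu$ and $y=\sqrt{\sigma\Delta}=o(\Delta)$. Then

$$X\ge2\Delta-(2\Delta-X)\mathbb 1\{-y\le X\le2\Delta\}-(2\Delta-X)\mathbb 1\{X<-y\}.\tag{1}$$

The middle term is nonzero only if $g=t-v(t)$ is timely or zero. For a fixed $g$, its nonzero values lie in $[0,2\Delta+y]$ and are at least one apart. They therefore sum to at most $(2\Delta+y+1)^2/2$.

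For $t\ge\mu$, the last term is at most

$$(2\Delta+\mu-D(t))\,\mathbb 1\{\mu-D(t)>y\}\le(2\Delta+y)\frac{(\mu-D(t))^2}{y^2},$$

whose mean is $O(\sigma)=o(\Delta)$. Averaging (1) gives $\Delta\ge2\Delta-r(2\Delta+y+1)^2/2-o(\Delta)$, which is the claim. ∎

*Slices:* A code may mix packets, so we follow information instead of packets. Fix a horizon $T$. Let $Y_k(t)$ be the list of strings that node $k\ge1$ received before slot $t$. For fixed $\xi$, define

$$I_k^g(t)=I(W_g;Y_k(t)\mid W_{<g})\in[0,1],$$

where $W_{<g}$ denotes the earlier payloads. This quantity is nondecreasing in $t$. Expectations below are over $\xi$.

A *slice* is a pair $(g,x)$, where $g\le T$ is an arrival slot and $x\in(0,1]$. We give slices Lebesgue measure in $x$, so each packet has mass one. Put

$$\tau_0=g,\qquad \tau_k=\min\{t:I_k^g(t)\ge x\},$$

with $\min\emptyset=\infty$. If $\tau_k<\infty$, let $s_k$ be the first slot $s\ge\tau_k$ in which link $k$ is on, and let $G_k=s_k+1-\tau_k$. Slices have three properties.

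First,

$$\tau_{k+1}\ge s_k+1.\tag{2}$$

Indeed, all of $Y_{k+1}(s_k)$ was sent before slot $\tau_k$. It is thus a function of $Y_k(\tau_k-1)$ if $k\ge1$, and of $W_{<g}$ if $k=0$. Data processing gives (2). It also shows that $\tau_k=\infty$ implies $\tau_{k+1}=\infty$. We say that the slice *slips* on link $k$ if (2) is strict.

Second, for $1\le k\le n$,

$$\text{mass}\{\tau_{k+1}=t+1\}\le M_k(t).\tag{3}$$

To see this, let $V$ be the string that node $k+1$ receives in slot $t$. The left side equals $\sum_g I(W_g;V\mid Y_{k+1}(t),W_{<g})$. By the chain rule, this is at most $H(V)\le M_k(t)$.

Third, condition on the seed and the arrival times. By (P1), the event $\{\tau_k=t\}$ and the earlier path of the slice are determined by the link states before slot $t$. Given this history, $G_k$ is geometric.

*Weights:* Fix $\theta\in(0,1)$ and finite integers $0\le j\le d$ and $u\ge1$. Let $T_1=\lceil T+\mu+2\Delta\rceil$. At node $k$, give a slice the weight

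$$\phi_k=(1-\theta)^{\text{number of slips on links }0,\dots,k-1}\;\mathbb 1\{\tau_k\le T_1\}.$$

Let $Z_k$ be the expected integral of $\phi_k$ over all slices. Put $U_k=\sum_{t\le T_1+u}\mathbb EM_k(t)$ and $m_u=\mathbb E\min\{G+j,u\}$, where $G$ is geometric. The next lemma says that a relay either pays for storage or loses weight.

**Lemma 2.** *For $1\le k\le n$, we have $Z_{k+1}\le\min\{Z_k,U_k\}$ and*

$$U_k\ge m_uZ_k-\frac{b^j}{q\theta}(Z_k-Z_{k+1}).\tag{4}$$

**Proof:** The first claim follows from $\phi_{k+1}\le\phi_k\le1$ and (3).

Let $Q(t)$ be the total $\phi_k$-weight of the slices with $\tau_k\le t\le s_k+j$. A slice of positive weight is counted in at least $\min\{G_k+j,u\}$ slots $t\le T_1+u$. By the third property,

$$\sum_{t\le T_1+u}\mathbb EQ(t)\ge m_uZ_k.\tag{5}$$

The condition $t\le s_k+j$ says that link $k$ is off in slots $\tau_k,\dots,t-j-1$. On $\{\tau_k\le t\}$, the values $\tau_k$ and $\phi_k$ are determined by the arrival times and by the upstream links and choices before slot $t$. Since $j\le d$, rule (P2) shows that $(Q(t),M_k(t))$ is independent of the event

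$$E_t=\{\omega_k(t-j)=\dots=\omega_k(t-1)=0,\ \omega_k(t)=1\},$$

which has probability $qb^{-j}$.

On $E_t$, every slice counted in $Q(t)$ has $s_k=t$. By (3), those that do not slip have weight at most $M_k(t)$. So the slices that have $s_k=t$ and slip have weight at least $\mathbb 1_{E_t}(Q(t)-M_k(t))$. Each of them loses at least a fraction $\theta$ of its weight. Summing over $t\le T_1+u$ and using (5), we get

$$Z_k-Z_{k+1}\ge\theta qb^{-j}(m_uZ_k-U_k),$$

which is (4). ∎

**Lemma 3.** *If $\Delta=o(n)$, every feasible policy satisfies*

$$S(\pi)\ge(1-o(1))\frac n{2\Delta}\min\{d+1/q,\ \log_b(n/\Delta)\}.$$

**Proof:** Fix $\varepsilon\in(0,1)$ and set

$$\Lambda=2\Delta+\sqrt n\ln n,\quad\theta=\frac\varepsilon\Lambda,\quad k_0=\lceil\varepsilon n\rceil,\quad j=\min\Big\{d,\Big\lfloor\log_b\frac{q\varepsilon^3n}\Lambda\Big\rfloor\Big\}.$$

For large $n$, we have $j\ge0$ and $b^j/(q\theta k_0)\le\varepsilon$. Let $U=\sum_{k=1}^nU_k$. By Lemma 2, $Z_{k_0+1}\le U_k$ for every $1\le k\le k_0$, so $Z_{k_0+1}\le U/k_0$. Summing (4) over $k_0<k\le n$ gives

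$$(1+\varepsilon)U\ge(n-k_0)\,m_uZ_{n+1}.\tag{6}$$

We now bound $Z_{n+1}$. For a fixed slice, complete $G_0,G_1,\dots$ with fresh geometric variables if some $\tau_k$ is infinite. By the third property, $G_0,\dots,G_n$ are i.i.d. For $z\ge0$, we have $\mathbb Ee^{-zG}\le\exp(-z/q+z^2/q^2)$, because $\mathbb EG^2\le2/q^2$. The Chernoff bound then gives, for large $n$,

$$\mathbb P\Big(\sum_{k=0}^nG_k<\mu-\sqrt n\ln n\Big)\le\exp\Big(-\frac{q^2n\ln^2n}{4(n+1)}\Big)\le n^{-2}.$$

Every slice of a timely packet has $\tau_{n+1}\le g+\mu+2\Delta\le T_1$. By (2), it slips at most $\tau_{n+1}-g-\sum_kG_k$ times. Outside the event above, this is at most $\Lambda$. Since $(1-\theta)^\Lambda\ge1-\varepsilon$,

$$Z_{n+1}\ge(1-\varepsilon)\big(\mathbb ER(T)-Tn^{-2}\big).$$

Insert this into (6) and divide by $T$. Letting $T\to\infty$ and then $u\to\infty$, we obtain

$$(1+\varepsilon)S(\pi)\ge(1-\varepsilon)(n-k_0)(j+1/q)(r-n^{-2}).$$

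Finally, $\log(n/\Lambda)\sim\log(n/\Delta)$. This is clear if $\Delta\ge\sqrt n\ln n$, and otherwise both sides are asymptotic to $\frac12\log n$. Apply Lemma 1 and let $\varepsilon\to0$. ∎

Without ACKs, whole packets must be held longer, because each packet has to survive every link.

**Lemma 4.** *If $d=\infty$, every feasible whole-packet policy has $S(\pi)\ge(1-o(1))\frac n{2\Delta}\log_bn$.*

**Proof:** Fix a packet $g$. Let $h_k$ count the slots $t\le g+\mu+2\Delta$ in which relay $k$ holds it. Let $F_k$ be the event that link $k$ is on in at least one of these slots. By (P2), the slots are determined by the seed, the arrival times and links $0,\dots,k-1$. Given these, $F_k$ has probability $1-b^{-h_k}$. Since $(1-x)e^x\le1$, successive conditioning gives

$$\mathbb E\prod_{k=1}^n\mathbb 1_{F_k}\exp(b^{-h_k})\le1.$$

A timely packet satisfies every $F_k$. Hence the probability that $g$ is timely and $\sum_kb^{-h_k}>2\ln n$ is at most $n^{-2}$. When $\sum_kb^{-h_k}\le2\ln n$, Jensen's inequality gives $\sum_kh_k\ge n\log_b\frac n{2\ln n}$. Thus $S(\pi)\ge(r-n^{-2})\,n\log_b\frac n{2\ln n}$, and Lemma 1 completes the proof. ∎

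Next, we construct matching policies from protocols that move a single message.

*Carriers:* A carrier with parameters $(K,w,\lambda,m,\beta)$ is a protocol on a line of nodes $0,\dots,K$. Node $0$ is given a message at the end of slot $0$, and the following hold.

- **(a)** Node $i$ stores data and uses link $i$ only during a fixed interval of at most $w$ slots, where $w$ is an integer. This interval ends by slot $i/q+\lambda K$. The interval of node $0$ begins with slot $1$.
- **(b)** At the end of its interval, node $K$ has the message or declares failure. Failure has probability at most $\beta$.
- **(c)** The expected storage, summed over nodes and slots, is at most $mK$ times the size of the message.

Runs that start at least $w$ slots apart use disjoint link states, so they fail independently. For fixed $0<\varepsilon\le1/40$, a carrier is *$\varepsilon$-good* if

$$n+1\le K\le(1+\varepsilon)n,\qquad w\le5\varepsilon\Delta,\qquad\lambda K\le5\varepsilon\Delta,\qquad\beta\le\varepsilon.$$

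In all our carriers, the stored bits are $\mathbb F_2$-linear functions of the message. A node that must hold several pieces at once can keep and transmit a basis of their span. It therefore never needs more than one packet of space, and its storage does not increase. We choose $\nu$ so that all the splittings below are possible.

**Lemma 5.** *For large $n$, an $\varepsilon$-good carrier with $m\ge1$ gives a feasible policy with $S(\pi)\le(1+O(\varepsilon))\,nm/(2\Delta)$.*

**Proof:** Let $L=\lfloor2(1-10\varepsilon)\Delta\rfloor$ and $y=\lceil p^{-1}\ln(1/\varepsilon)\rceil$. Start a run every $L$ slots. Its message is the newest arrival of the preceding $y$ slots, which the BS keeps for this purpose. Since $L>w+y$, no node serves two runs at once. The runs succeed independently, each with probability at least $1-2\varepsilon$.

If $K>n+1$, the nodes beyond the user are imaginary. Whatever they obtain is a function of what the user received by the end of its own interval. So the user knows the packet of a successful run within $\mu+5\varepsilon\Delta+1$ slots of its start.

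In slot $t$, consider the latest run whose deadline has passed, and go back over the failed runs. This gives

$$A(\pi)\le\mu+5\varepsilon\Delta+1+y+\frac L2+\frac{2\varepsilon L}{1-2\varepsilon}\le\mu+\Delta$$

for large $n$. Also, $S(\pi)\le(mK+y)/L$. ∎

**Lemma 6.** *For large $n$, there are $\varepsilon$-good whole-packet carriers with $m=d+1/q+O(\Delta/n)$ if $d<\infty$, and with $m=(1+o(1))\log_bn$ without ACKs.*

**Proof:** Take $K=n+1$. The interval of node $i$ consists of the slots $t\ge1$ with $|t-i/q|\le2\varepsilon\Delta$. Each node accepts the message once and never holds it outside its interval. The last node holds it to the end of its interval, which adds $O(\Delta/n)$ to $m$.

With ACKs, every other node holds the message until it learns of a success. This takes at most $d+1/q$ slots on average. Without ACKs, it holds the message for $\lceil\log_b(n\ln n)\rceil$ slots.

Consider the $n+1$ geometric waits of a copy that is never dropped. By Kolmogorov's inequality, all their partial sums are within $\varepsilon\Delta$ of their means with probability $1-O(n/\Delta^2)$. With probability $1-O(1/\ln n)$, no wait exceeds $\lceil\log_b(n\ln n)\rceil$. On these two events, both carriers succeed. ∎

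*Express copy with coded backup:* Without ACKs, we want to hold the message for only about $\log_b(n/\Delta)$ slots per hop. It will then often be lost, so we need a cheap way to restore it nearby. For small $\delta>0$, put

$$J=\lceil\log_2(1/\delta)\rceil,\qquad\rho=\lceil\log_b(16J)\rceil,\qquad\ell=\lceil\log_b(J^3/\delta)\rceil.$$

Every $J$th node is a *checkpoint*. Algorithm 1 moves the message from one checkpoint to the next. Its two streams are told apart by their headers.

---

**Algorithm 1: Crossing one block of $J$ links**

Number the nodes of the block $0,\dots,J$. Node $0$ releases the message at the end of slot $0$. Group the later slots into frames $0,1,2,\dots$ of $\rho$ slots each.

1. **Express copy.** Node $0$ holds and transmits the message for $\ell$ slots. Each of the nodes $1,\dots,J-1$ does the same after it first receives this copy.
2. **Backup.** Node $0$ keeps the message for $2J$ frames. With a Reed–Solomon code, it forms fragments $f=0,\dots,2J-1$ of relative size $1/J$, any $J$ of which determine the message. Fragment $f$ is sent over link $i$ throughout frame $f+i$, if node $i$ has it. An intermediate node then drops it. Node $J$ keeps up to $J$ fragments.
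3. **Release.** Node $J$ releases the message when the express copy arrives, if this happens by slot $3J\rho$. Otherwise, at the end of slot $3J\rho$, it decodes and releases the message if it has $J$ fragments, and declares failure if not. In each case it discards the fragments.

---

**Lemma 7.** *Fix $\beta\in(0,1)$. For all small $\delta$, there is a carrier without ACKs that has failure probability at most $\beta$ and*

$$K=O(\delta^{-2}),\quad w\le\delta K,\quad\lambda=\delta,\quad m=\log_b(1/\delta)+O(\log\log(1/\delta)).$$

**Proof:** We first examine one block. The express copy uses storage at most $J\ell$. The backup uses at most $2J\rho$ at node $0$ and $3J\rho$ at node $J$. Every other node holds $2J$ fragments of size $1/J$ for at most two frames each, which uses $4\rho$. The total is at most $J(\ell+9\rho)$.

A fragment is lost with probability at most $Jb^{-\rho}\le1/16$. Different fragments use disjoint link states. Hence the backup fails with probability at most $\binom{2J}J16^{-J}\le4^{-J}\le\delta^2$.

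Let $X$ be the arrival time of the express copy if this is at most $3J\rho$, and let $X=3J\rho$ otherwise. Let $F$ be the sum of the $J$ geometric waits of a copy that is never dropped. Then $X=\min\{F,3J\rho\}$ unless some wait exceeds $\ell$, which has probability at most $Jb^{-\ell}\le\delta/J^2$. For small $\delta$, we have $3\rho\ge1/q$, and therefore

$$\bar x:=\mathbb EX\le\frac Jq+\frac{3\rho\delta}J\le J\Big(\frac1q+\frac\delta2\Big),\qquad\operatorname{Var}X\le\mathbb E\Big(X-\frac Jq\Big)^2\le\frac J{q^2}+9\rho^2\delta\le\frac{2J}{q^2}.$$

Let $K$ be the least multiple of $J$ above $256/(q^2\delta^2\beta)$. Run $K/J$ blocks in series, each starting at the release that ends the previous one. Define the block times $X_1,X_2,\dots$ as if no failure occurred. They are i.i.d., because the start of a block depends only on upstream links.

Checkpoint number $e$ discards the message if $|X_1+\dots+X_e-e\bar x|>\delta K/8$. By Kolmogorov's inequality, this happens at some checkpoint with probability at most $128/(q^2\delta^2K)\le\beta/2$. Some backup fails with probability at most $K\delta^2/J=O(1/J)$, which is below $\beta/2$ for small $\delta$.

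All activity in a block ends within $J\ell+3J\rho=O(J^2)=o(\delta K)$ slots of its start. So we may take the interval of node $i$ to be the slots $t\ge1$ with

$$\big|\,t-\lfloor i/J\rfloor\bar x\,\big|\le\delta K/4.$$

This interval has at most $\delta K$ slots and ends by slot $i/q+\delta K$. Node $K$ keeps the message to the end of its interval. Thus we may take $m=\ell+9\rho+\delta$. ∎

This carrier spans only $O(\delta^{-2})$ links. We now extend it to the whole line at almost no cost.

**Lemma 8.** *If $\Delta=o(n)$, then for large $n$ there is an $\varepsilon$-good carrier without ACKs that has $m\le(1+O(\varepsilon))\log_b(n/\Delta)$.*

**Proof:** We use two operations on a carrier with parameters $(K,w,\lambda,m,\beta)$.

The first is *chaining*. Place $a$ copies in series, and start each one when the interval of the last node of the previous one ends. A junction node is active for two consecutive intervals. The result has parameters

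$$(aK,\ 2w,\ \lambda,\ m,\ a\beta).$$

The second is *adding parity*. Split the message into $N-1$ equal parts and append their XOR. Send the $N$ parts by runs that start $w$ slots apart. The message is recovered unless two runs fail. Each end node holds at most one message size for at most $Nw$ extra slots. The result has parameters

$$\Big(K,\ \ Nw,\ \ \lambda+\frac{Nw}K,\ \ \frac{Nm}{N-1}+\frac{2Nw}K,\ \ \frac{N^2\beta^2}2\Big).$$

Let $\delta=\varepsilon\Delta/n$ and $N_i=2^i\lceil1/\varepsilon\rceil$. Level $0$ is the carrier of Lemma 7 with $\beta_0=(8N_0)^{-4}$. Its length is $K_0=O(n^2/\Delta^2)=o(n)$. To form level $i\ge1$, chain $4N_i$ copies of level $i-1$, and then add parity with $N=N_i$.

Then $K_i=4N_iK_{i-1}$ and $w_i=2N_iw_{i-1}$, so $w_i/K_i\le2^{-i}\delta$. Since $\sum_{i\ge1}1/N_i\le\varepsilon$, every level satisfies

$$\lambda_i\le2\delta,\qquad m_i\le\frac{m_0+2\delta}{1-\varepsilon}.$$

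Also, $\beta_i\le(8N_i)^{-4}$ by induction, because

$$\beta_i\le8N_i^4\beta_{i-1}^2\le8N_i^4(4N_i)^{-8}\le(8N_i)^{-4}.$$

Take the largest $i$ with $K_i\le\varepsilon n$, and chain $a=\lfloor n/K_i\rfloor+1$ copies of level $i$. As $K_{i+1}=8N_iK_i>\varepsilon n$, we have $a\le9N_i^2$ and hence $a\beta_i\le\varepsilon$. The resulting carrier has $n+1\le K\le(1+\varepsilon)n$, $w\le2\delta K_i\le5\varepsilon\Delta$ and $\lambda K\le4\varepsilon\Delta$. Finally, $m_0=(1+o(1))\log_b(n/\Delta)$. ∎

The lower bounds and the constructions now meet.

**Theorem 1.** *Fix $p$ and $q$, and let $n\to\infty$ with $\Delta/\sqrt n\to\infty$.*

*(i) If $\Delta=o(n)$, then for every sequence of delays $d\in\{1,2,\dots,\infty\}$,*

$$S^*(n,d,\Delta)=(1+o(1))\frac n{2\Delta}\min\Big\{d+\frac1q,\ \log_b\frac n\Delta\Big\}.$$

*When $d+1/q\le\log_b(n/\Delta)$, whole-packet policies attain this value.*

*(ii) If $\Delta=O(n)$, then $S^*_{\rm w}(n,\Delta)=(1+o(1))\dfrac n{2\Delta}\log_bn$.*

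**Proof:** The lower bounds are Lemmas 3 and 4. For the upper bounds, apply Lemma 5 to the carriers of Lemmas 6 and 8, and let $\varepsilon\to0$. ∎

We next return to the objective of [1], the age plus the storage cost.

**Theorem 2.** *Fix $p$ and $q$. Let $c=o(n)$ and $m=\min\{d+1/q,\ \frac12\log_b(n/c)\}$. If $cm\to\infty$, then*

$$C^*(n,d,c)=\mu+(1+o(1))\sqrt{2cnm}.\tag{7}$$

*For fixed $c>0$,*

$$\begin{aligned}C^*(n,d,c)-\mu&=\Theta(\sqrt n)\quad\text{for fixed }d<\infty,\\C^*(n,\infty,c)-\mu&=(1+o(1))\sqrt{cn\log_bn},\\C^*_{\rm w}(n,c)-\mu&=(1+o(1))\sqrt{2cn\log_bn}.\end{aligned}$$

**Proof:** Let $\Delta_0=\sqrt{cnm/2}$. Then $\sqrt n\ll\Delta_0\ll n$ and $\log_b(n/\Delta_0)\sim\frac12\log_b(n/c)$. By Theorem 1, for each fixed $x>0$,

$$c\,S^*(n,d,x\Delta_0)=(1+o(1))\,\Delta_0/x.$$

Taking $x=1$ gives the upper bound in (7).

For the lower bound, fix $\eta>0$ and recall that $A(\pi)\ge\mu$. There is nothing to prove if $A(\pi)-\mu>2\Delta_0$. Otherwise, $(A(\pi)-\mu)/\Delta_0\in[(i-1)\eta,i\eta]$ for some $1\le i\le\lceil2/\eta\rceil$. Then

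$$\frac{A(\pi)+cS(\pi)-\mu}{\Delta_0}\ge(i-1)\eta+\frac{1-o(1)}{i\eta}\ge2-\eta-o(1).$$

This proves (7), and with it the formula for $d=\infty$. The same argument, with $m=\log_bn$ and Theorem 1(ii), gives the formula for $C^*_{\rm w}$.

Now fix $c$ and $d<\infty$. There is a constant $x$ such that, for all large $n$, $S^*(n,d,x\sqrt n)$ is within a factor two of $(d+1/q)\sqrt n/(2x)$. Otherwise, we could pick violations with $x_i\to\infty$ and $n_i\ge x_i^4$, contradicting Theorem 1. The excess $C^*-\mu$ lies between the minimum and the sum of $x\sqrt n$ and $c\,S^*(n,d,x\sqrt n)$. Both are $\Theta(\sqrt n)$. ∎

Finally, we consider the limiting case in which the excess age is proportional to $n$.

**Corollary 1.** *For every fixed $\gamma>0$, $S^*(n,\infty,\gamma n)$ stays bounded as $n\to\infty$, whereas $S_{\rm w}^*(n,\gamma n)\sim\frac1{2\gamma}\log_bn$. Both $\liminf_nS^*(n,\infty,\gamma n)$ and $\limsup_nS^*(n,\infty,\gamma n)$ are asymptotic to $\frac1{2\gamma}\log_b\frac1\gamma$ as $\gamma\to0$.*

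**Proof:** Suppose the last claim failed. We could then pick violations with $\gamma_i\to0$ and $n_i\ge\gamma_i^{-4}$, contradicting Theorem 1(i). Boundedness follows for small $\gamma$, and hence for all $\gamma$, because $S^*$ is nonincreasing in $\Delta$. The claim on $S^*_{\rm w}$ is Theorem 1(ii). ∎

Theorem 1 has a simple reading. The BS launches one update about every $2\Delta$ slots. Each relay holds it either until the ACK returns or for about $\log_b(n/\Delta)$ slots, whichever is cheaper. The second option relies on the coded backup, which turns the loss of an express copy into a short delay. ACKs slower than $\log_b(n/\Delta)$ slots therefore have no first-order value.

These results are asymptotic. The backup adds a term of order $\log\log(n/\Delta)$ per hop, so we do not claim a gain on short lines. When $c$ and $d<\infty$ are both fixed, we determine the order $\sqrt n$ of the excess cost but not its constant.
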